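# Optimal Tangent Estimation from Arbitrary Point Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a set of $n$ points that lie on, or within distance $\eta$ of, an unknown $m$-dimensional $C^k$ manifold in $\mathbb{R}^d$. No sampling condition is imposed. The manifolds of a given regularity that fit $X$ may disagree about the tangent space at a sample point, and this disagreement is an error that no estimator can avoid. For fixed $k$, we give a polynomial-time algorithm whose angular error is, for every $X$, within a factor $O(m^{k-1/2})$ of the unavoidable error, measured with any fixed slack in the regularity and the noise level. The factor is independent of $n$ and $d$. The algorithm needs neither a neighborhood size nor a curvature bound. Given the regularity, it also certifies its error to within a factor $O(m^k)$ of the unavoidable one. For fixed $m$, known regularity and noiseless data, a second algorithm attains a constant factor at all sample points in time nearly linear in $n$ and linear in $d$.

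## 1 Introduction

Manifold learning seeks to recover a low-dimensional manifold $\mathcal{M} \subset \mathbb{R}^d$ from finitely many of its points. Estimating tangent spaces is a basic step. Reconstruction algorithms such as the tangential Delaunay complex [4] take them as input, and curvature estimates are built on them [1, 6].

Progress has been measured by the order of convergence on good samples. If the points fill a neighborhood of relative radius $\varepsilon$, then Voronoi cells [11] and flat fitting [16] give angular error $O(\varepsilon)$. Cheng and Chiu [9] obtained $O(\varepsilon^2)$ for Poisson samples by interpolating with implicit functions that bend as little as possible. Aamari and Levrard [1] obtained $O(\varepsilon^{k-1})$ for $C^k$ manifolds and proved this order optimal for nearly uniform random samples.

These guarantees depend on a sampling condition that refers to the unknown manifold. They do not cover points collected along trajectories or scan lines, in clusters, or around a hole. They also leave a more basic question unanswered: *how accurately does the sample at hand determine the tangent space, and can this accuracy be attained efficiently?*

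We answer this question for every finite sample and every order of smoothness, up to a factor polynomial in $m$. Our starting point is the implicit formulation in [9]. It allows an interpolant to be sought by convex optimization before any tangent direction is known.

### 1.1 Notation

The integer $k \ge 2$ is fixed and $1 \le m < d$. Hidden constants and the small positive constants $c, c_0, \ldots$ depend only on $k$, unless stated otherwise.

We write $B(z,r)$ for an open ball, $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\angle(V,V')$ for the largest principal angle between subspaces of equal dimension. This angle is a metric, and its sine is the largest distance from a unit vector of $V$ to $V'$.

For a multilinear map, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A $j$-linear form on $\mathbb{R}^m$ with $j\ge1$ satisfies
$$\|\cdot\| \le \|\cdot\|_F \le m^{(j-1)/2}\|\cdot\|. \tag{1.1}$$
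We put $\|G\|_{C^k} = \max_{0\le j\le k}\sup\|\mathrm{D}^jG\|$. In these norms, the constants in the product rule, the chain rule and Taylor's theorem do not depend on the dimension. Neither does the norm of a fixed radial cutoff function.

Let $\mathcal{M}$ be an $m$-dimensional $C^k$ submanifold of $\mathbb{R}^d$ with tangent space $\mathcal{T}$ at $z$. We call $\mathcal{M}$ *$\varrho$-regular at $z$* if it coincides within $B(z,\varrho)$ with the graph $\{z+t+f(t)\}$ of a $C^k$ map $f:\mathcal{T}\cap B(0,\varrho)\to\mathcal{T}^\perp$ such that
$$f(0)=0,\qquad \mathrm{D}f(0)=0,\qquad \|\mathrm{D}^jf\|\le\varrho^{1-j}\quad(2\le j\le k).$$
The radius $\varrho$ plays the role of the local feature size. Every compact $C^k$ manifold without boundary is $\varrho$-regular everywhere for some $\varrho>0$.

Fix a set $X\subset\mathbb{R}^d$ of $n$ points and a point $p\in X$. A *$(\varrho,\eta)$-model* consists of a manifold $\mathcal{M}$ and points $x^*\in\mathcal{M}$, one for each $x\in X$, such that $\|x-x^*\|\le\eta$ and $\mathcal{M}$ is $\varrho$-regular at $p^*$. The tangent space $\mathcal{T}$ of the model is that of $\mathcal{M}$ at $p^*$. Define
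$$\mathrm{opt}_p(\varrho,\eta)\;=\;\inf_{\dim V=m}\ \ \sup_{(\varrho,\eta)\text{-models}}\ \angle(V,\mathcal{T}).$$
This is the smallest error that can be guaranteed on the input $(X,p)$, even with unlimited time and with knowledge of $\varrho$ and $\eta$.

We choose the unit of length so that $\varrho\le1$. Any crude upper bound on the diameter of $\mathcal{M}$ will do as the unit. Let $\delta$ be the smaller of $1/4$ and the distance from $p$ to $X\setminus\{p\}$. We count real arithmetic operations, and charge $s^{O(1)}$ operations for diagonalizing a symmetric $s\times s$ matrix.

### 1.2 Main results and comparison with previous work

**Theorem 1.1** *Given $X$, $p$, $m$ and $\eta\ge0$, one can compute an $m$-dimensional subspace $\widehat{\mathcal{T}}$ in $(nd^k)^{O(1)}\log\log(1/\delta)$ operations with the following properties. Take any $\varrho\in(0,1]$, any $(\varrho,\eta)$-model with tangent space $\mathcal{T}$, and any $\theta\in(0,1/2]$. Put*
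$$\mu=\theta^{-1}\,\mathrm{opt}_p\big((1-\theta)\varrho,\,(1+\theta)\eta\big).$$

(i) $\angle(\widehat{\mathcal{T}},\mathcal{T})=O(m^{k-1/2}\mu)$.

(ii) *If $k=2$ and $\mu\le c/\sqrt m$, then $\angle(\widehat{\mathcal{T}},\mathcal{T})=O(\mu)$.*

(iii) *If $\varrho$ is also given, one can compute within the same time bound a number $\beta$ such that $\angle(\widehat{\mathcal{T}},\mathcal{T})\le\beta=O(m^k\mu)$.*

(iv) *If $\varrho$ is given instead of $m$, and $\mu\le c\,m^{1/2-k}$, one can determine $m$ within the same time bound.*

The slack $\theta$ matters only for samples that barely admit a model. Suppose that $X$ has a $(2\varrho,\eta/2)$-model with $2\varrho\le 1$, and run the algorithm with $\eta/2$. Any two $(\varrho,\eta)$-models have tangent spaces within $2\,\mathrm{opt}_p(\varrho,\eta)$ of each other. By (i) with $\theta=1/2$, the worst error over all $(\varrho,\eta)$-models is then $O(m^{k-1/2})\cdot\mathrm{opt}_p(\varrho,\eta)$.

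For fixed $m$, the whole sample can be handled much faster. The same algorithm also locates the manifold optimally at each point near the sample.

**Theorem 1.2** *Let constants depend on $m$ and $k$. Suppose that $X\subset\mathcal{M}$, that $\mathcal{M}$ is $\varrho$-regular at every point of $X$, and that $\varrho$ is given. Let $K$ be the largest size of a $c\varrho$-separated subset of $X$, so that $K=O(\mathrm{vol}(\mathcal{M})/\varrho^m)$. In $O(dn(K+\log n))$ operations one can compute:*

(i) *for every $q\in X$, an estimate of the tangent space at $q$ with angular error $O(\mathrm{opt}_q(\varrho/2,0))$;*

(ii) *at most $K$ graphs of $C^k$ maps over $m$-dimensional balls, whose union $\widehat{\mathcal{M}}$ satisfies*
$$\mathrm{dist}(z,\widehat{\mathcal{M}})=O\Big(\sup_{\mathcal{M}'}\mathrm{dist}(z,\mathcal{M}')\Big)$$
*for every $z\in\mathcal{M}$ within $c\varrho$ of $X$. Here $\mathcal{M}'$ ranges over the $m$-manifolds that contain $X$ and are $(\varrho/2)$-regular at every point of $X$.*

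The closest earlier results are those of [9] and [1]. The $O(\varepsilon^2)$ bound in [9] holds at one point of a Poisson sample, with probability $1-O(\ell^{-1/3})$ when $\ell$ neighbors are used. Its extension to all sample points is raised there as a question. The estimator in [1] has error $O((\log n/n)^{(k-1)/m})$ at all sample points when the sampling density is bounded above and below. It solves a nonconvex problem, with a bandwidth chosen from the density bounds. Corollary 5.1 recovers both rates from our algorithm.

Optimality for each sample is a much stronger requirement than optimality of a rate. Consider the points $p=0$, $(\pm h,0,h^2/2)$ and $(h,s,h^2/2)$ on the surface $x_3=x_1^2/2$, where $0<s<h$ and $h$ is small. Every chord makes an angle $O(h)$ with the tangent plane of every $(1/2,0)$-model. Two of the chords are orthogonal, so $\mathrm{opt}_p(1/2,0)=O(h)$. As $s\to0$, however, the points approach the plane $x_2=0$. The error of principal component analysis therefore tends to $\pi/2$. So does the error of any estimator that is continuous in the coordinates and returns the containing plane on coplanar input.

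For functions on a *known* Euclidean domain, optimal estimation from arbitrary sites belongs to the theory of optimal recovery [20]; see [10] for derivatives. Fefferman and Klartag [13, 14] compute nearly optimal $C^k$ interpolants, with constants that depend on the dimension of the domain. Convex sets of jets of functions vanishing on the data are central to their work, and we use the same idea. Applying their algorithm in $\mathbb{R}^d$ would make our factor depend on $d$, while applying it in $\mathbb{R}^m$ requires a chart of the unknown manifold.

Fefferman, Mitter and Narayanan [15] fit manifolds by convex programs over jets, after an exhaustive search for charts. O'Neill [21] characterizes the compact sets that lie on a $C^k$ manifold. Neither paper compares a tangent estimate with the best one possible for the data. Finally, methods such as [2, 8] exploit the distribution of random noise in dense samples. Our noise is adversarial, so their bounds and ours are incomparable.

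## 2 Problem formulation, algorithm and overview

### 2.1 Modeling

Consider the functions with bounded derivatives that vanish on a noiseless sample. Some vanish on $\mathcal{M}$ near $p$, and their gradients at $p$ fill a ball in the normal space. Any other such function can be used to bend $\mathcal{M}$ into a second manifold through the sample. The tangential part of its gradient then measures the change of the tangent space. The gradients thus form a convex body that is wide in every normal direction, and whose tangential thickness is the unavoidable error.

We replace functions by their Taylor polynomials at the sample points. For $r>0$, let $X_r=X\cap B(p,r/2)$. A *field* is a family $(P_x)_{x\in X_r}$ of real polynomials on $\mathbb{R}^d$ of degree at most $k-1$. Put $\Gamma=2m^{(k-2)/2}$. A field is *admissible at scale $r$* if, for all $x,y\in X_r$,
$$|P_x(x)|\le2\eta, \tag{2.1}$$
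$$\|\mathrm{D}^jP_x(x)\|_F\le\Gamma r^{1-j}\qquad(1\le j\le k-1), \tag{2.2}$$
$$\|\mathrm{D}^j(P_x-P_y)(y)\|_F\le\Gamma r^{1-k}\|x-y\|^{k-j}\qquad(0\le j\le k-1), \tag{2.3}$$
$$\|\nabla P_p(p)\|\le1. \tag{2.4}$$
An admissible field restricts to an admissible field at every smaller scale. The conditions are unchanged if $X$, $r$ and $\eta$ are multiplied by $\lambda$ and each $P_x$ is replaced by $\lambda P_x(\cdot/\lambda)$.

List the coefficients of a field in a vector $\mathsf{z}$, omitting the values $P_x(x)$ if $\eta=0$. Each nontrivial condition then has the form $\|\mathsf{L}_i\mathsf{z}\|\le1$ for some matrix $\mathsf{L}_i$. Let $\mathsf{A}$ be the matrix with $\mathsf{A}\mathsf{z}=\nabla P_p(p)$. We solve the semidefinite program
$$\mathrm{val}(r)=\max\big\{\,\mathrm{tr}(\mathsf{A}\mathsf{Z}\mathsf{A}^t)\ :\ \mathsf{Z}\succeq0,\ \ \mathsf{L}_i\mathsf{Z}\mathsf{L}_i^t\preceq\mathsf{I}\ \text{ for all } i\,\big\}. \tag{2.5}$$
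We call $\mathsf{S}=\mathsf{A}\mathsf{Z}\mathsf{A}^t$ the *gradient matrix* of a feasible $\mathsf{Z}$. By (2.4), $0\preceq\mathsf{S}\preceq\mathsf{I}$. For any matrix $\mathsf{Y}$,
$$\mathsf{Y}\mathsf{Y}^t\text{ is feasible}\iff \mathsf{Y}\text{ maps the unit ball into the admissible fields}. \tag{2.6}$$
It follows that $\mathrm{val}(r)$ is nonincreasing in $r$.

The cost of solving (2.5) does not depend on the positions of the points. By (2.1) and (2.2), $\sum_i\mathsf{L}_i^t\mathsf{L}_i$ is positive definite. Change variables to make it the identity. The feasible set then contains $\{0\preceq\mathsf{Z}\preceq\mathsf{I}\}$, and $\mathrm{tr}\,\mathsf{Z}$ is at most the total number of rows of the $\mathsf{L}_i$. Hence the ellipsoid method [17] finds a feasible solution with value at least $\mathrm{val}(r)-1/2$ in $(nd^k)^{O(1)}$ operations.

### 2.2 Algorithm and overview

TEST$(r)$

1. Compute a feasible $\mathsf{Z}$ whose gradient matrix satisfies $\mathrm{tr}\,\mathsf{S}\ge\mathrm{val}(r)-1/2$.
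2. Succeed if $\mathrm{tr}\,\mathsf{S}\ge d-m-1/2$, and fail otherwise.

ESTIMATE$(X,p,m,\eta)$

1. If TEST$(1)$ succeeds, put $r=1$. Otherwise, bisect over the exponents $0\le i\le\lceil\log_2(1/\delta)\rceil$ to find $r=2^{-i}$ such that TEST$(r)$ succeeds and TEST$(2r)$ fails.
2. Let $\mathsf{S}$ be the matrix found by TEST$(r)$. Return the span $\widehat{\mathcal{T}}$ of orthonormal eigenvectors for its $m$ smallest eigenvalues.

At the smallest scale, $X_r=\{p\}$ and $\mathrm{val}(r)=d$, so the test succeeds. The bisection therefore terminates after $O(\log\log(1/\delta))$ tests.

An admissible field need not extend to $\mathbb{R}^d$ with a norm that we can bound independently of $d$. The analysis avoids this difficulty by extending it only along the unknown manifold. Section 3 provides the deformation and extension lemmas. Section 4 shows that admissible gradients are large in the normal directions and small in the tangent directions. Section 5 obtains an eigenvalue gap from the trace of $\mathsf{S}$ and proves Theorem 1.1. Section 6 proves Theorem 1.2, and Section 7 gives two lower bounds.

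## 3 Deformations and extensions

In Sections 3 and 4 we scale so that $\varrho=1$ and translate so that $p^*=0$. We write $\Pi=\Pi_{\mathcal{T}}$ and $\varphi(t)=t+f(t)$. Since $\|\mathrm{D}f(t)\|\le\|t\|$, the map $\varphi$ is $\sqrt2$-Lipschitz and $\|\varphi\|_{C^k}\le\sqrt2$.

### 3.1 Deformations of a model

The first lemma is a local form of a standard stability property; compare [1, Proposition 1].

**Lemma 3.1** *There is $c_0\in(0,1]$ with the following property. Let $\theta\in(0,1/2]$ and let $\Phi:\mathbb{R}^d\to\mathbb{R}^d$ satisfy $\|\Phi-\mathrm{id}\|_{C^k}\le c_0\theta$. If $\mathcal{M}$ is $1$-regular at $z$, then $\Phi(\mathcal{M})$ is $(1-\theta)$-regular at $\Phi(z)$.*

*Proof.* Take $z=0$ and put $\sigma=c_0\theta$. The map $\Phi$ is a diffeomorphism and $\|\Phi(y)-\Phi(0)\|\ge(1-\sigma)\|y\|$. Thus $\Phi(\mathcal{M})$ coincides with the image of $\Phi\circ\varphi$ within $B(\Phi(0),1-\theta)$.

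The new tangent space $\mathrm{D}\Phi(0)\mathcal{T}$ makes an angle $O(\sigma)$ with $\mathcal{T}$. It is therefore mapped onto $\mathcal{T}$ by an orthogonal matrix $\mathsf{R}$ with $\|\mathsf{R}-\mathsf{I}\|=O(\sigma)$. Write
$$\mathsf{R}\big(\Phi(\varphi(t))-\Phi(0)\big)=a(t)+b(t),\qquad a(t)\in\mathcal{T},\quad b(t)\in\mathcal{T}^\perp.$$
Then $a(0)$, $b(0)$ and $\mathrm{D}b(0)$ vanish. Both $\|a-\mathrm{id}\|_{C^k}$ and $\|b-f\|_{C^k}$ are $O(\sigma)$.

For small $c_0$, the map $a$ is injective, and the contraction principle shows that its image contains the ball of radius $1-\theta$. On this ball, $\mathrm{D}a^{-1}-\mathsf{I}$ and $\mathrm{D}^ja^{-1}$ for $2\le j\le k$ have norm $O(\sigma)$. The chain rule gives
$$\|\mathrm{D}^j(b\circ a^{-1})\|\le1+O(\sigma)\le(1-\theta)^{1-j}\qquad(2\le j\le k).$$
So $b\circ a^{-1}$, rotated back, is the required graph map. ∎

**Lemma 3.2** *Take a $(1,\eta)$-model and define $\mu$ as in Theorem 1.1.*

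(i) *If $G:\mathbb{R}^d\to\mathbb{R}$ satisfies $\|G\|_{C^k}\le\Lambda$ and $|G(x^*)|\le\Lambda\eta$ for all $x\in X$, then $|\nabla G(p^*)\cdot u|=O(\Lambda\mu)$ for every unit $u\in\mathcal{T}$.*

(ii) $\min\{\eta,1\}=O(\mu)$.

*Proof.* Choose a unit vector $e\in\mathcal{T}^\perp$ and put $\Phi(z)=z+c_0\theta\Lambda^{-1}G(z)e$. By Lemma 3.1, the manifold $\Phi(\mathcal{M})$ and the points $\Phi(x^*)$ form a $(1-\theta,(1+\theta)\eta)$-model. The original model is one too.

The new tangent space contains $u+se$, where $s=c_0\theta\Lambda^{-1}\nabla G(p^*)\cdot u$ and $|s|\le1$. The two tangent spaces thus make an angle of at least $\arctan|s|\ge|s|/2$. By the triangle inequality, $\theta\mu\ge|s|/4$. This proves (i).

For (ii), apply (i) to $G(z)=\min\{\eta,1\}\sin(u\cdot z)$ with $\Lambda=1$. ∎

The competing manifold is a small deformation of $\mathcal{M}$. Our comparisons with $\mathrm{opt}_p$ therefore remain valid if, for example, models are required to be compact.

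### 3.2 Extension of jets

Chang [7] proved Whitney's extension theorem with a loss polynomial in the dimension. We need a version in operator norms, and we prove it by averaging, an idea that also appears in [7, 18].

**Lemma 3.3** *Let $B$ be the open unit ball of $\mathbb{R}^m$, and let $E\subset B$ be finite and nonempty. Let $(q_a)_{a\in E}$ be real functions on $B$ such that $\|q_a\|_{C^k}\le1$ and*
$$\|\mathrm{D}^j(q_a-q_b)(t)\|\le(\|t-a\|+\|t-b\|)^{k-j}\qquad(a,b\in E,\ t\in B,\ 0\le j\le k). \tag{3.1}$$
*There is a function $g$ on $B$ with $\|g\|_{C^k}=O(m^{k/2})$ that has the same value and gradient as $q_a$ at each $a\in E$. If $k=2$, one can take $\|g\|_{C^2}=O(1)$.*

*Proof.* Let $\xi$ be a centered Gaussian vector with covariance $\mathsf{I}/m$. Then $\mathrm{E}\|\xi\|\le1$ and $\mathrm{E}\|\xi\|^{2k}=O(1)$. For measurable $\Psi$ of polynomial growth and $s>0$,
$$\big\|\mathrm{D}_t^l\,\mathrm{E}\,\Psi(t+s\xi)\big\|\le\sqrt{l!}\,(\sqrt m/s)^l\,\big(\mathrm{E}\,\Psi(t+s\xi)^2\big)^{1/2}. \tag{3.2}$$
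To see this, differentiate the standard Gaussian density along unit vectors $e_1,\ldots,e_l$. The density is multiplied by a Hermite polynomial whose second moment is the permanent of $(e_i\cdot e_j)$, which is at most $l!$. The Cauchy–Schwarz inequality and scaling give (3.2).

Let $\Delta(t)=\mathrm{dist}(t,E)$, and let $\nu(t)$ be a nearest point of $E$, with ties broken by a fixed order. Define
$$g_s(t)=\sum_{a\in E}w_a(t)\,q_a(t),\qquad w_a(t)=\Pr\big(\nu(t+s\xi)=a\big).$$
Fix $t$ with $\Delta(t)\le5s$, and put $b=\nu(t)$. We have $g_s-q_b=\sum_aw_a(q_a-q_b)$. By the product rule, a $j$-th derivative of this function at $t$ along unit vectors is a sum of $2^j$ terms. Each is an $l$-th derivative at $t$ of $\sum_a\psi_aw_a$, where $l\le j$ and the number $\psi_a$ is a $(j-l)$-th derivative of $q_a-q_b$ at $t$.

Now $\sum_a\psi_aw_a=\mathrm{E}\,\psi_{\nu(\cdot+s\xi)}$, and $\|t-\nu(t+s\xi)\|\le\Delta(t)+2s\|\xi\|$. By (3.1),
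$$|\psi_{\nu(t+s\xi)}|\le(10s+2s\|\xi\|)^{k-j+l}.$$
Applying (3.2) to each term gives
$$\|\mathrm{D}^j(g_s-q_b)(t)\|=O(m^{j/2}s^{k-j}). \tag{3.3}$$

We next combine the scales $s=2^{-i}$. Fix a smooth $\zeta:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Put
$$\chi_i(t)=\zeta\big(2^i\,\mathrm{E}\,\Delta(t+2^{-i}\xi)\big).$$
Since $\Delta$ is $1$-Lipschitz, $\chi_i=1$ where $\Delta\le2\cdot2^{-i}$ and $\chi_i=0$ where $\Delta\ge5\cdot2^{-i}$. In particular, $\chi_0=1$ on $B$. Applying (3.2) to $\Delta$ minus the constant $\Delta(t)$, followed by the chain rule, gives
$$\|\mathrm{D}^j\chi_i\|=O\big((2^i\sqrt m)^j\big). \tag{3.4}$$

Choose $I\ge1$ so that distinct points of $E$ are more than $10\cdot2^{-I}$ apart. Then $\nu$ is locally constant near the support of $\chi_I$. Define
$$g(t)=\chi_I(t)\,q_{\nu(t)}(t)+\sum_{i=0}^{I-1}\big(\chi_i(t)-\chi_{i+1}(t)\big)\,g_{2^{-i}}(t).$$
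This function is $C^k$, and it equals $q_a$ near each $a\in E$. Near any $t\in B$, with $b=\nu(t)$,
$$g-q_b=\sum_{i<I}(\chi_i-\chi_{i+1})(g_{2^{-i}}-q_b).$$
Only the indices with $1\le2^i\Delta(t)\le5$ contribute at $t$, and there are at most three of them. The bound $\|g\|_{C^k}=O(m^{k/2})$ follows from (3.3) and (3.4).

Finally let $k=2$. The hypotheses give
$$|q_a(a)-q_b(b)-\nabla q_b(b)\cdot(a-b)|\le2\|a-b\|^2,\qquad\|\nabla q_a(a)-\nabla q_b(b)\|\le2\|a-b\|.$$
By the theorem of Wells [23] and Le Gruyer [19], values and gradients that satisfy these inequalities extend to a function on $\mathbb{R}^m$ whose gradient has an absolutely bounded Lipschitz constant. Convolution with a narrow mollifier makes this function smooth and changes its values and gradients on $E$ arbitrarily little. As $E$ is finite, the changes can be undone by adding a smooth function of $C^2$ norm at most $1$. ∎

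## 4 Gradients of admissible fields

Throughout this section we fix a $(1,\eta)$-model with $\eta\le1/100$.

### 4.1 Normal directions

**Lemma 4.1** *There are an $m$-dimensional subspace $\widetilde{\mathcal{T}}$ with $\angle(\widetilde{\mathcal{T}},\mathcal{T})\le\eta$ and a linear map $v\mapsto(P_x^v)$ from $\widetilde{\mathcal{T}}^\perp$ to fields such that $\nabla P_p^v(p)=v$, and $(P_x^v)$ is admissible at scale $1$ when $\|v\|\le1$. Consequently, $\Pi_{\widetilde{\mathcal{T}}^\perp}$ is a gradient matrix and $\mathrm{val}(1)\ge d-m$.*

*Proof.* For $w\in\mathcal{T}^\perp$, define $F_w(z)=w\cdot(z-f(\Pi z))$ on the cylinder $\|\Pi z\|<1$. The linear map
$$w\mapsto\nabla F_w(p)=w-\mathrm{D}f(\Pi p)^tw$$
does not decrease norms. Its image is the orthogonal complement of $\widetilde{\mathcal{T}}=\{u+\mathrm{D}f(\Pi p)u:u\in\mathcal{T}\}$. The angle bound holds because $\|\mathrm{D}f(\Pi p)\|\le\|p\|\le\eta$.

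Given $v\in\widetilde{\mathcal{T}}^\perp$, take $w$ with $\nabla F_w(p)=v$. Let $P_x^v$ be the Taylor polynomial of $F_w$ at $x$ of degree $k-1$. Suppose that $\|v\|\le1$. Then (2.4) holds, $\|w\|\le1$, and $\|\nabla F_w\|\le\sqrt2$. For $x\in X_1$, the point $x^*$ lies in $B(0,1)$, so $F_w(x^*)=0$. This gives (2.1), and also (2.2) for $j=1$.

The higher derivatives of $F_w$ and all derivatives of $P_x^v-P_y^v$ factor through $\Pi$. Moreover, $\|\mathrm{D}^jF_w\|\le1$ for $2\le j\le k$, and Taylor's theorem gives $\|\mathrm{D}^j(P_x^v-P_y^v)(y)\|\le\|x-y\|^{k-j}$. The remaining conditions follow from (1.1). The last assertion follows from (2.6). ∎

### 4.2 Tangent directions

Let $\omega$ be the supremum of $|\nabla P_p(p)\cdot u|$ over unit vectors $u\in\mathcal{T}$ and fields admissible at scale $1/2$.

**Lemma 4.2** *We have $\omega=O(m^{k-1}\mu)$. If $k=2$, then $\omega=O(\mu)$.*

*Proof.* Take a field admissible at scale $1/2$ and a unit vector $u\in\mathcal{T}$. For $x\in X_{1/2}$ we have $\|x^*\|<1/4+2\eta$, so $x^*=\varphi(t_x)$ with $t_x=\Pi x^*$.

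By (2.1) and (2.2), $P_x$ has $C^k$ norm $O(\Gamma)$ on $B(0,2)$. The functions $q_x=P_x\circ\varphi$ therefore satisfy
$$\|q_x\|_{C^k}=O(\Gamma),\qquad|q_x(t_x)|=O(\Gamma\eta),\qquad\nabla q_p(0)\cdot u=\nabla P_p(p)\cdot u+O(\Gamma\eta). \tag{4.1}$$

Choose a maximal subset $Y\subseteq X_{1/2}$ that contains $p$ and has pairwise distances greater than $4\eta$. Let $x,y\in Y$ be distinct. Then
$$\|x-y\|\le2\|x^*-y^*\|\le3\|t_x-t_y\|,$$
and in particular $t_x\ne t_y$. For $t$ in the unit ball of $\mathcal{T}$, put $R=\|t-t_x\|+\|t-t_y\|\le4$. We obtain
$$\|x-y\|\le3R,\qquad\eta\le R,\qquad\|\varphi(t)-y\|\le\sqrt2R+\eta\le3R.$$
Expand $P_x-P_y$ about $y$ and use (2.3). This gives
$$\|\mathrm{D}^i(P_x-P_y)(\varphi(t))\|=O(\Gamma R^{k-i})\qquad(0\le i\le k).$$
By the chain rule, $\|\mathrm{D}^j(q_x-q_y)(t)\|=O(\Gamma R^{k-j})$ for $0\le j\le k$.

After division by a constant multiple of $\Gamma$, the functions $q_y$ with $y\in Y$ satisfy the hypotheses of Lemma 3.3 on $\mathcal{T}$. Put $\Lambda=\Gamma m^{k/2}=2m^{k-1}$ if $k>2$, and $\Lambda=\Gamma=2$ if $k=2$. We obtain $g$ with $\|g\|_{C^k}=O(\Lambda)$ that has the value and gradient of $q_y$ at each $t_y$, $y\in Y$.

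Let $\chi$ be a fixed radial cutoff supported in $B(0,1/8)$ and equal to $1$ near the origin. Put $G(z)=\chi(z)g(\Pi z)$, extended by zero. Then $\|G\|_{C^k}=O(\Lambda)$.

Suppose that $x\in X$ and $G(x^*)\ne0$. Then $\|x-p\|<1/8+2\eta<1/4$, so $x\in X_{1/2}$. Some $y\in Y$ is within $4\eta$ of $x$, and hence $\|t_x-t_y\|\le6\eta$. By (4.1),
$$|G(x^*)|\le|g(t_y)|+O(\Lambda\eta)=O(\Lambda\eta).$$
Lemma 3.2(i) now gives $|\nabla q_p(0)\cdot u|=|\nabla G(0)\cdot u|=O(\Lambda\mu)$. The last error term in (4.1) is also $O(\Lambda\mu)$, by Lemma 3.2(ii). ∎

## 5 Proof of Theorem 1.1

If $\eta>\varrho/100$, then $\mu$ is bounded below by a positive constant, by Lemma 3.2(ii). Parts (i) and (iii) are then trivial with $\beta=\pi/2$, and the hypotheses of (ii) and (iv) fail for small $c$. So assume that $\eta\le\varrho/100$.

By Lemma 4.1 and monotonicity, TEST succeeds at every scale up to $\varrho$. The scale chosen by ESTIMATE thus satisfies $r>\varrho/2$. By (2.6), $\mathsf{Z}^{1/2}$ maps unit vectors to fields admissible at scale $r$, and these restrict to fields admissible at scale $\varrho/2$. For every unit $u\in\mathcal{T}$ we conclude that
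$$(u^t\mathsf{S}u)^{1/2}=\max_{\|\mathsf{y}\|=1}u\cdot\mathsf{A}\mathsf{Z}^{1/2}\mathsf{y}\le\omega. \tag{5.1}$$

Let $0\le\lambda_1\le\cdots\le\lambda_d\le1$ be the eigenvalues of $\mathsf{S}$. Since $u^t\mathsf{S}u\ge\lambda_{m+1}\,\mathrm{dist}(u,\widehat{\mathcal{T}})^2$ and the test succeeded,
$$\lambda_{m+1}\sin^2\angle(\widehat{\mathcal{T}},\mathcal{T})\le\omega^2,\qquad\sum_{i=1}^d(1-\lambda_i)\le m+\tfrac12. \tag{5.2}$$

*Part* (i). The second inequality gives $(m+1)(1-\lambda_{m+1})\le m+1/2$, that is, $\lambda_{m+1}\ge1/(2m+2)$. Hence
$$\sin\angle(\widehat{\mathcal{T}},\mathcal{T})\le\sqrt{2m+2}\;\omega, \tag{5.3}$$
and Lemma 4.2 applies.

*Part* (ii). For small $c$, Lemma 4.2 gives $m\omega^2\le1/4$. By (5.1) and the Courant–Fischer theorem, $\lambda_m\le\omega^2$. Then (5.2) gives $1-\lambda_{m+1}\le1/2+m\omega^2\le3/4$. Thus $\sin\angle(\widehat{\mathcal{T}},\mathcal{T})\le2\omega=O(\mu)$.

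*Part* (iii). For a unit vector $u\in\mathbb{R}^d$, let $h(u)$ be the maximum of $\nabla P_p(p)\cdot u$ over fields admissible at scale $\varrho$. Lemma 4.1, condition (2.4) and the definition of $\omega$ give
$$\mathrm{dist}(u,\widetilde{\mathcal{T}})\le h(u)\le\mathrm{dist}(u,\mathcal{T})+\omega. \tag{5.4}$$
After the change of variables in Section 2.1, the admissible fields contain the unit ball and lie in a ball of radius $(nd^k)^{O(1)}$. The ellipsoid method therefore computes $h(u)$ within a factor of two in polynomial time.

Take an orthonormal basis $u_1,\ldots,u_m$ of $\widehat{\mathcal{T}}$, compute $h_i\in[h(u_i),2h(u_i)]$, and put
$$\beta=\frac\eta\varrho+\frac\pi2\Big(\sum_{i=1}^mh_i^2\Big)^{1/2}.$$
By the left inequality in (5.4), the second term is at least $\angle(\widehat{\mathcal{T}},\widetilde{\mathcal{T}})$. The first is at least $\angle(\widetilde{\mathcal{T}},\mathcal{T})$. So $\beta\ge\angle(\widehat{\mathcal{T}},\mathcal{T})$. The right inequality in (5.4), part (i), and Lemmas 3.2(ii) and 4.2 give $\beta=O(m^k\mu)$.

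*Part* (iv). Run TEST$(\varrho)$ with $m'=1,2,\ldots$ in place of $m$, and return the first $m'$ that succeeds. Lemma 4.1 gives $m'\le m$. Since $\Gamma$ is nondecreasing in the dimension parameter, (5.1) holds for the resulting $\mathsf{S}$. If $m'<m$, then
$$\frac1{2m}\le\frac1{2m'+2}\le\lambda_{m'+1}\le\lambda_m\le\omega^2.$$
For small $c$ this contradicts Lemma 4.2. ∎

We now recover the known rates. The radius $\varepsilon$ below is used only in the analysis.

**Corollary 5.1** *Let constants depend on $m$ and $k$. Take a $(\varrho,\eta)$-model and $\varepsilon\in(0,1/8]$. Suppose that every point of $\mathcal{T}\cap B(0,\varrho\varepsilon/2)$ is within $c\varrho\varepsilon$ of $\Pi(x^*-p^*)$ for some $x^*\in B(p^*,\varrho\varepsilon)$. Then*
$$\angle(\widehat{\mathcal{T}},\mathcal{T})=O\big(\varepsilon^{k-1}+\eta/(\varrho\varepsilon)\big).$$

*Proof.* We may assume that $\varrho=1$ and $\eta\le1/100$. Use the notation in the proof of Lemma 4.2. If $\|x^*\|<\varepsilon$, then (2.1) and (2.3) give $|P_p(x)|=O(\varepsilon^k+\eta)$. The same bound follows for $|q_p(t_x)|$, and then for $|Q(t_x)|$, where $Q$ is the Taylor polynomial of $q_p$ at $0$ of degree $k-1$.

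Let $H$ be the supremum of $|Q|$ on $\mathcal{T}\cap B(0,\varepsilon/2)$. By equivalence of norms on polynomials and scaling, $\|\nabla Q\|=O(H/\varepsilon)$ on $\mathcal{T}\cap B(0,\varepsilon)$. The hypothesis gives $H\le O(\varepsilon^k+\eta)+O(cH)$. For small $c$, it follows that $\|\nabla Q(0)\|=O(\varepsilon^{k-1}+\eta/\varepsilon)$. By (4.1), this bounds $\omega$ too. Apply (5.3). ∎

Consider independent samples from a fixed compact manifold, with a density bounded above and below. A Poisson sample conditioned on its size is a special case. Let $\varrho\varepsilon\le\varrho/8$ be the distance from $p$ to its $(\ell+1)$-th neighbor. Conditionally on this distance, the $\ell$ nearer points are independent. Each projects into any one of $O(1)$ cells covering $\mathcal{T}\cap B(0,\varrho\varepsilon/2)$ with probability $\Omega(1)$. The hypothesis of the corollary thus holds with probability $1-O(e^{-\Omega(\ell)})$.

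With $\eta=0$ and $k=3$, this gives the $O(\varepsilon^2)$ bound of [9] with exponentially small failure probability. Taking $\ell$ to be a large multiple of $\log n$ and applying the union bound gives the rate of [1] at all sample points.

## 6 Proof of Theorem 1.2

In this section constants depend on $m$ and $k$, and we take $\varrho=1$ and $\eta=0$. We find a chart by solving programs of bounded size, and then interpolate in that chart. The model of computation is that of [14], supplemented by square roots and diagonalization of matrices of bounded size.

### 6.1 Preliminaries

For a real function $\psi$ on a finite set $E\subset\mathbb{R}^m$, let $\|\psi\|_E$ be the infimum of the $C^k$ norms of its extensions to $\mathbb{R}^m$.

**Lemma 6.1** ([12, 13, 14]) *There is a constant $\kappa\ge2$ such that the following hold for every set $E\subset\mathbb{R}^m$ of $N$ points.*

(i) *In $O(N\log 2N)$ operations one can list $O(N)$ subsets $E_l\subseteq E$, each of size at most $\kappa$, such that $\|\psi\|_E=O(\max_l\|\psi\|_{E_l})$ for every $\psi$.*

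(ii) *One can compute $\|\psi\|_E$ within a constant factor in $O(N\log 2N)$ operations.*

(iii) *There is a linear operator that extends every $\psi$ to a function of $C^k$ norm $O(\|\psi\|_E)$. After $O(N\log 2N)$ operations, the value and gradient of the extension at any point can be computed in $O(\log 2N)$ operations.*

Take the origin to be a sample point. For a set $W\subseteq X\cap B(0,1/4)$ containing the origin, let $U(W)$ be the span of $W$ and the first $m$ coordinate vectors. The *program of $W$* is (2.5) for the sample $W$ in the space $U(W)$, with $p=0$ and $r=1$. We extend its gradient matrices by zero on $U(W)^\perp$.

**Lemma 6.2** *For every $D\ge m$ and $\gamma>0$, there are $r_0\in(0,1/4]$ and $\Lambda_0$, depending only on $D,\gamma,m,k$, with the following property. Suppose that $W\subset B(0,r_0)$ and $\dim U(W)\le D$. Let $V\subseteq U(W)$ have dimension $m$, and put $N=U(W)\cap V^\perp$. If some gradient matrix of the program of $W$ satisfies $w^t\mathsf{S}w\ge\gamma$ for all unit $w\in N$, then $W$ lies on the graph of a map $g:V\to N$ with $\|g\|_{C^k}\le\Lambda_0$.*

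*Proof.* In this proof, bounds may depend on $D$ and $\gamma$. Let $(w_i)$ be an orthonormal basis of $N$. The map $\Pi_N\mathsf{A}\mathsf{Z}^{1/2}$ is onto $N$, and its nonzero singular values are at least $\sqrt\gamma$. By (2.6), for each $i$ there is a field, equal to $\gamma^{-1/2}$ times an admissible one, whose gradient at $0$ has $N$-component $w_i$.

Expand the differences of its polynomials using (2.3), and apply Lemma 3.3 in $U(W)$. This gives a function $F_i$ of bounded $C^k$ norm on the unit ball such that $F_i|_W=0$ and $\Pi_N\nabla F_i(0)=w_i$. The map $F=\sum_iF_iw_i$ vanishes on $W$, and $\mathrm{D}F(0)$ is the identity on $N$.

By the implicit function theorem, there are constants $r_1,r_2>0$ such that each $v\in V\cap B(0,r_1)$ has exactly one $g(v)\in N\cap B(0,r_2)$ with $F(v+g(v))=0$. The map $g$ has bounded $C^k$ norm. Put $r_0=\min\{r_1/2,r_2,1/4\}$, and multiply $g$ by a cutoff that is supported in $B(0,r_1)$ and equals $1$ on $B(0,r_0)$. ∎

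As $\mathsf{S}$ ranges over the gradient matrices of the program of $W$, the matrices $\Pi_{U(W)}-\mathsf{S}$ form a compact convex set $\mathcal{K}(W)$. Let $\mathsf{H}(W)$ be its element of least Frobenius norm.

**Lemma 6.3** *We have $\|\mathsf{H}(W)\|_F^2\le m$. If $W\subseteq W'$, then*
$$\|\mathsf{H}(W')\|_F^2\ge\|\mathsf{H}(W)\|_F^2+\|\mathsf{H}(W')-\mathsf{H}(W)\|_F^2.$$

*Proof.* Write $U=U(W)$, $\mathsf{H}=\mathsf{H}(W)$ and $\mathsf{H}'=\mathsf{H}(W')$. Discarding the points outside $W$ and restricting the polynomials to $U$ is a linear operation that preserves admissibility. By (2.6), it turns a gradient matrix $\mathsf{S}$ into the gradient matrix $\Pi_U\mathsf{S}\Pi_U$.

Lemma 4.1 therefore gives $\Pi_U\Pi_{\mathcal{T}}\Pi_U\in\mathcal{K}(W)$, which proves the first claim. Likewise $\Pi_U\mathsf{H}'\Pi_U\in\mathcal{K}(W)$. By the minimality of $\mathsf{H}$,
$$\langle\mathsf{H},\mathsf{H}'\rangle=\langle\mathsf{H},\Pi_U\mathsf{H}'\Pi_U\rangle\ge\|\mathsf{H}\|_F^2.$$
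This is equivalent to the second claim. ∎

### 6.2 Analysis

We grow $W$ by adding points that contradict the current chart. The argument is in the spirit of the core-set construction of Bădoiu and Clarkson [3]. Set
$$\gamma=\frac1{8m+8},\qquad J=m/\gamma^2,\qquad D=m+(J+1)\kappa,$$
and take $r_0$ and $\Lambda_0$ from Lemma 6.2.

**Lemma 6.4** *Let $Y=X\cap B(0,r_0)$. In $O(d|Y|\log2|Y|)$ operations one can compute an $m$-dimensional subspace $V$ and a map $\widehat g:V\to V^\perp$ with $\|\widehat g\|_{C^k}=O(1)$ whose graph contains $Y$. Evaluating $\widehat g$ and $\mathrm{D}\widehat g$ at a point takes $O(d\log2|Y|)$ operations.*

*Proof.* Start with $W=\{0\}$ and repeat the following round.

First compute $\widetilde{\mathsf{H}}\in\mathcal{K}(W)$ whose squared Frobenius norm is within $\gamma^2$ of the minimum. By convexity, $\|\widetilde{\mathsf{H}}-\mathsf{H}(W)\|_F\le\gamma$. As long as $|W|=O(1)$, this takes $O(d)$ operations, using an orthonormal basis of $U(W)$ and the change of variables in Section 2.1.

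Let $V\subseteq U(W)$ be spanned by eigenvectors for the $m$ largest eigenvalues of $\widetilde{\mathsf{H}}$ on $U(W)$. By Lemma 6.3, the $(m+1)$-th largest eigenvalue of $\mathsf{H}(W)$ is at most $\sqrt{m/(m+1)}\le1-4\gamma$. Hence
$$w^t\widetilde{\mathsf{H}}w\le1-3\gamma\qquad\text{for all unit }w\perp V. \tag{6.1}$$

Next test the chart $V$. If two points of $Y$ have the same projection onto $V$, add them to $W$ and end the round. Otherwise, put $E=\Pi_VY$ and define $\psi:E\to V^\perp$ by $\psi(\Pi_Vy)=y-\Pi_Vy$. Compute the sets $E_l$ of Lemma 6.1(i), and consider
$$\Lambda_l=\max_{\|v\|=1}\|v\cdot\psi\|_{E_l}\qquad(l=1,2,\ldots).$$
Restricting $v$ to an orthonormal basis of the span of $\psi(E_l)$ changes this maximum by a factor of at most $\sqrt\kappa$. By Lemma 6.1(ii), we can therefore approximate each $\Lambda_l$ within a constant factor in $O(d)$ operations. We either find an $l$ with $\Lambda_l>\Lambda_0$, or verify that all $\Lambda_l$ are $O(\Lambda_0)$. In the first case, add to $W$ the points of $Y$ lying over $E_l$, and end the round.

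In the second case, apply Lemma 6.1(iii) to each of the $d$ coordinates of $\psi$, and return the resulting map $\widehat g$. By linearity, $v\cdot\widehat g$ is the extension of $v\cdot\psi$. It has $C^k$ norm $O(1)$ for every unit $v$, and it vanishes for $v\in V$. So $\widehat g$ has the required properties.

It remains to bound the number of rounds. Suppose that one of the first $J+1$ rounds enlarges $W$ to $W'$. Then $\dim U(W')\le D$, and $W'$ lies on no graph over $V$ of $C^k$ norm at most $\Lambda_0$. If $\|\mathsf{H}(W')-\mathsf{H}(W)\|_F\le\gamma$, then (6.1) gives
$$w^t\big(\Pi_{U(W')}-\mathsf{H}(W')\big)w\ge\gamma\qquad\text{for all unit }w\in U(W')\cap V^\perp,$$
contrary to Lemma 6.2. By Lemma 6.3, each such round therefore increases $\|\mathsf{H}(W)\|_F^2$ by more than $\gamma^2$. This quantity never exceeds $m$, so the procedure stops within $J+1$ rounds. ∎

To prove Theorem 1.2, put $c=r_0/4$ and choose a maximal $c$-separated set of centers in $X$. Finding the centers, and the sample points within $r_0$ of each, takes $O(dnK)$ operations. The balls of radius $c/2$ about the centers are disjoint, and each contains a part of $\mathcal{M}$ of volume $\Omega(1)$. The same argument for any $c$-separated subset gives the stated bound on $K$.

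Apply Lemma 6.4 at every center. The centers within $r_0$ of a sample point $x$ lie on the graph that describes $\mathcal{M}$ at $x$, so there are $O(1)$ of them. The applications of the lemma thus cost $O(dn\log n)$ in total.

Fix a center, taken as the origin. Let $\chi$ be a radial cutoff supported in $B(0,r_0)$ and equal to $1$ on $B(0,r_0/2)$. For $w\in V^\perp$ with $\|w\|\le1$, put
$$G_w(z)=\chi(z)\;w\cdot\big(z-\widehat g(\Pi_Vz)\big).$$
This function has $C^k$ norm $O(1)$ and vanishes on all of $X$.

*Part* (i). For $q\in X\cap B(0,r_0/2)$, output $\{u+\mathrm{D}\widehat g(\Pi_Vq)u:u\in V\}$. As in Lemma 4.1, every unit normal to this subspace equals $\nabla G_w(q)$ for some $w$ with $\|w\|\le1$. Lemma 3.2(i), applied at $q$ with $\theta=1/2$, gives the claim.

*Part* (ii). Output the graph of $\widehat g$ over $V\cap B(0,r_0/2)$. Every $z\in\mathcal{M}$ within $c$ of $X$ lies in $B(0,r_0/2)$ for some choice of center. Choose a unit $w$ so that $G=G_w$ satisfies
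$$G(z)=\|z-\Pi_Vz-\widehat g(\Pi_Vz)\|\ge\mathrm{dist}(z,\widehat{\mathcal{M}}).$$
Let $e$ be a unit normal to $\mathcal{M}$ at the origin. Put $\Phi=\mathrm{id}+c_1Ge$, with a constant $c_1$ such that $c_1\|G\|_{C^k}\le c_0/4$. By Lemma 3.1, $\mathcal{M}'=\Phi(\mathcal{M})$ contains $X$ and is $(1/2)$-regular at every point of $X$.

Take any $y\in\mathcal{M}$ and put $s=\|\Phi(y)-z\|$. If $\|y\|\ge1$, then $s\ge1/2\ge c_1G(z)$. Otherwise, $y$ and $z$ both lie on the graph of $f$, and $\|\Pi(y-z)\|\le s$. Then $\|y-z\|\le\sqrt2s$ and
$$c_1G(z)\le c_1|G(y)|+\tfrac14\|y-z\|\le s+\tfrac54\|y-z\|\le3s.$$
Hence $\mathrm{dist}(z,\widehat{\mathcal{M}})=O(\mathrm{dist}(z,\mathcal{M}'))$. ∎

## 7 Lower bounds

ESTIMATE does not need $\varrho$, but it does need $k$. This is unavoidable.

**Proposition 7.1** *Let $m=1$, $d=2$ and $\eta=0$. No single estimator has error $O(\mathrm{opt}_p(\varrho/2,0))$ on all $(\varrho,0)$-models for both $k=2$ and $k=5$.*

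*Proof.* Let $h$ be small and $f(t)=t(t-h)^3$. Sample the graph of $f$ at $t=0,\ h,\ h+h^2,\ h+2h^2,\ h+3h^2$, and let $p$ be the origin.

For $k=5$, this graph is a $(\varrho_5,0)$-model for an absolute constant $\varrho_5$, and its slope at $p$ is $-h^3$. The tangent line of any $(\varrho_5/2,0)$-model is within $O(h)$ of the horizontal chord from $p$ to $(h,0)$. Near $p$, such a model is therefore the graph of a function of $t$ with bounded fifth derivative. The difference between this function and $f$ has five zeros in $[0,2h]$, so its derivative at $0$ is $O(h^4)$. Thus $\mathrm{opt}_p(\varrho_5/2,0)=O(h^4)$.

For $k=2$, take a fixed cutoff $\chi$ supported in $[-1,4]$ and equal to $1$ on $[0,3]$. The graph of $f(t)\chi((t-h)/h^2)$ contains the sample, has slope $0$ at $p$, and has second derivative $O(h^3)$. It is a $(\varrho_2,0)$-model with $\varrho_2=\Theta(h^{-3})$. The same chord shows that $\mathrm{opt}_p(\varrho_2/2,0)=O(h/\varrho_2)=O(h^4)$.

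Every line makes an angle $\Omega(h^3)$ with one of the two tangent lines. So one of the two ratios is $\Omega(1/h)$. Rescaling to make $\varrho_2=1$ changes no angles. ∎

For $k=2$, Theorem 1.1(ii) attains the optimal error within an absolute factor whenever that error is small. Computing the size of the error to the same precision is hard, so the factor in Theorem 1.1(iii) cannot be made absolute.

**Proposition 7.2** *Let $k=2$ and let $C$ be any constant. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes, for all $m$ and all rational samples that have a $(1,0)$-model, a number $\beta$ with*
$$\mathrm{opt}_p(1/2,0)\le\beta\le C\cdot\mathrm{opt}_p(1/4,0).$$

*Proof.* It is NP-hard to approximate the width of a finite point set within any constant factor when the dimension is part of the input [5]; see also [22]. Passing to pairwise differences and scaling, we may write the width as
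$$w=\min_{\|v\|=1}\max_i|v\cdot a_i|>0,$$
where $a_1,\ldots,a_N\in\mathbb{Q}^l$ and $\|a_i\|\le1/N$. Choose a positive rational $\varepsilon\le w/100$ of polynomial bit length, using the standard determinant lower bound on $w$.

Put $m=l+N$ and $d=m+1$. Let $e_1,\ldots,e_N$ be the coordinate vectors of the second factor of $\mathbb{R}^m=\mathbb{R}^l\times\mathbb{R}^N$. Let $X\subset\mathbb{R}^m\times\{0\}$ consist of $p=0$ and the points $\varepsilon(a_i+e_i)$ and $-\varepsilon e_i$. Distinct points are at least $\varepsilon$ apart, and the hyperplane $\mathbb{R}^m\times\{0\}$ is a $(1,0)$-model.

Let $(v,v',s)\in\mathbb{R}^l\times\mathbb{R}^N\times\mathbb{R}$ be a unit normal at $p$ of a $(1/4,0)$-model. Its inner product with each sample point is at most $4\varepsilon^2$ in absolute value. So $|v_i'|\le4\varepsilon$ and $|v\cdot a_i|\le8\varepsilon$ for all $i$. Since $w\le1/N$, this gives $\|(v,v')\|=O(\varepsilon/w)$. Hence $\mathrm{opt}_p(1/4,0)=O(\varepsilon/w)$.

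Conversely, let the unit vector $v\in\mathbb{R}^l$ attain the width. Let $\chi$ be a radial cutoff supported in $B(0,1/2)$ and equal to $1$ near the origin. Put
$$G(z)=\frac\varepsilon w\,\chi(z)\Big(v\cdot z-\sum_{x\in X}(v\cdot x)\,\chi\Big(\frac{z-x}\varepsilon\Big)\Big).$$
The terms of the sum have disjoint supports and $|v\cdot x|\le\varepsilon w$, so $\|G\|_{C^2}=O(1)$. Also, $G$ vanishes on $X$ and $\nabla G(0)=(\varepsilon/w)v$. Lemma 3.2(i) gives $\mathrm{opt}_p(1/2,0)=\Omega(\varepsilon/w)$. Thus $\varepsilon/\beta$ approximates $w$ within a constant factor. ∎

## 8 Conclusion

A finite sample determines the tangent space to a certain accuracy, and this accuracy can be attained and certified in polynomial time, up to a factor that depends only on the intrinsic dimension and the smoothness. No sampling condition is required. For fixed intrinsic dimension, all tangent spaces of a noiseless sample can be estimated in nearly linear time.

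Three matters remain open. First, we do not know the best polynomial-time factor in Theorem 1.1(i), since Proposition 7.2 concerns only the error bound. Second, our noise is adversarial. Random noise can be averaged, and optimality for each sample would then require a different benchmark. Third, the algorithms have not been implemented. The programs in Theorem 1.1 are large, and Theorem 1.2 inherits the large constants of [12, 13, 14].
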